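# FedSpin: Black-Box Federated Knowledge Distillation with $d$ Public Inputs for Regular Two-Layer Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**—In black-box federated knowledge distillation (KD), clients reveal only their outputs on a public dataset. The generalization bound that Han, Shi, and Huang give for FedAL contains the discrepancy between the public and private data. We determine how much public data is needed to remove this term when the clients' update rule is kept and the server may replace the discriminator gradient by arbitrary, possibly large, messages. We consider two-layer softplus or tanh clients with input dimension $d\ge3$ and at least three classes, trained by plain gradient steps with a small learning rate. Clients are regular: their neurons are nondegenerate and separated by an inverse-polynomial margin, and their public preactivations have logarithmic size. Given $d$ well-conditioned public inputs in general position, our server, FedSpin, recovers each client's unknown width and approximates its weights in polynomially many iterations. It can also overwrite them and emulate projected gradient descent on the pooled private data at the smallest client width. The resulting generalization bound uses the pooled sample size and has no discrepancy term. With $d-1$ public inputs, no server can guarantee knowledge transfer. The threshold is therefore $d$, whatever the width.

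## I. Introduction

Clients with small private datasets can benefit from learning together, even when they disclose neither data nor models. Federated KD [2] lets them exchange predictions on unlabeled public inputs. FedAL [1] adds a discriminator at the server and less-forgetting (LF) regularization at the clients. Its knowledge transfer bound [1, Lemma V.2] has the form

$$\mathscr E_{\mathcal D_n}(f_{n'})\le \mathscr E_{\mathcal D_n}(f_n)+O\big(\sqrt{\zeta_n}+\sqrt{\zeta_{n'}}\big)+d_{\mathcal H\Delta\mathcal H}(\mathcal P,\mathcal D_n)+2\lambda_n^*. \tag{1}$$

Here $\mathscr E$ is the cross-entropy risk, $\zeta_n$ is a consensus error on the public dataset $\mathcal P$, $d_{\mathcal H\Delta\mathcal H}$ is a domain discrepancy, and $\lambda_n^*$ is the combined risk of an optimal model. These terms pass to the generalization bound [1, Theorem V.3], whose statistical error depends on the sample size of a single client.

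The discrepancy term appears unavoidable, since wide networks can agree on $\mathcal P$ and disagree elsewhere. However, a FedAL client also back-propagates one server-supplied vector per public input. The server can therefore act on the client and observe its response.

**Key question:** *If the server chooses these vectors as well as possible, how much public data does accurate knowledge transfer require?*

There are two difficulties. First, each iteration reveals few numbers and moves the weights in few directions, however wide the network is. Second, the server does not know the weights, and local training keeps changing them.

Our construction rests on an identity. A small loop of messages on one public input rotates the outgoing weights of every neuron, at a speed determined by its incoming weights. The public outputs then oscillate with one frequency per neuron. Fourier analysis identifies the neurons, and messages tuned to one frequency move one neuron.

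Our contributions, for the regular two-layer clients of Section III and a sufficiently small learning rate, are as follows.

- *Reading and writing:* With $d$ fixed public inputs, the server recovers a client's width and approximates its weights, and can move them close to any bounded target of that width. The iteration count is polynomial, and messages have finite precision.
- *Sharp public data threshold:* For a student at least as wide as the teacher, all additional terms in (1) can be replaced by an arbitrary $\epsilon>0$. This is impossible with fewer than $d$ public inputs.
- *Pooled training:* The server obtains the gradient of every private loss at bounded parameters of its choice, at the smallest client width. This yields convergence and generalization guarantees for the pooled data.

These results concern what FedAL's client protocol permits. They are not guarantees for its trained discriminator, and our polynomials have large degree.

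## II. Related Work

Existing analyses rely on the public data being informative about the private distributions or the model. The bound in [1] follows the domain adaptation analysis of FedDF [3]. For kernel models, Afonin and Karimireddy [4] show that repeated distillation loses information under heterogeneity. Park et al. [5] obtain nearly minimax rates, with a factor for the mismatch between public and private inputs. Dubey and Huo [6] give matching rates for quantized logits on public probes. Fenoglio et al. [7] show, in a local approximation, that logits on random inputs recover the average client update along the directions that those outputs identify.

One-hidden-layer networks can be learned from chosen queries [8], whereas our server cannot choose any input. Malicious gradients have been used to hijack split learning [9], and privacy leakage from logits is studied in [10]. Table I compares the closest guarantees.

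**TABLE I: Comparison with Related Works**

| Ref. | Outputs only | Server needs no choice of inputs | Dependence on the inputs |
|---|---|---|---|
| FedAL [1] | ✓ | ✓ | Additive discrepancy |
| [5] | ✓ | ✓ | Multiplicative mismatch factor |
| [7] | ✓ | ✓ | Directions identified by the outputs |
| [8] | ✓ | ✗ | Polynomially many chosen queries |
| **Ours** | ✓ | ✓ | $d$ fixed inputs, for regular two-layer clients |

Our tools come from control theory. Labels serve as controls in machine teaching [11] and in controlled descent training [12], which studies reachability of the outputs. Marcotte et al. [13] use Lie brackets of per-example gradients to count conservation laws. Brackets also give ensemble controllability of neural ODEs [14], [15], where weights steer data points. We borrow the selection of one ensemble member by its rotation frequency from the control of Bloch equations [16], [17], and the readout from Fourier spectroscopy [18].

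Our contribution is to find these rotations inside the distillation update and to turn them into a polynomial black-box protocol. We know of no earlier result that identifies a network from a number of fixed inputs independent of its width.

## III. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N$ clients and $K$ classes. Client $n$ has a distribution $\mathcal D_n$, a sample $\hat{\mathcal D}_n$ of size $\phi$, and a network of private width $q=q_n$,

$$f(x,\theta)=\sum_{j=1}^{q}a_j\,\sigma(\langle w_j,x\rangle),\qquad \theta=(a_j,w_j)_{j\le q}.$$

The common activation is $\sigma(z)=\log(1+e^z)$ or $\sigma(z)=\tanh z$. Softmax ignores constant shifts, so we take $a_j\in H:=\mathbf 1^\perp\subset\mathbb R^K$ and $w_j\in\mathbb R^d$.

A *relabeling* permutes the neurons and, for tanh, may negate some pairs $(a_j,w_j)$. Relabelings preserve $f$ and commute with all updates. We compare parameters up to relabeling. Norms are Euclidean unless marked, and $\operatorname{poly}(y)$ means $Cy^C$ for an absolute constant $C$ that may change between occurrences.

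The public dataset is $\mathcal P=\{x_1,\dots,x_m\}$. A single number $B$ measures the size of an instance.

**Assumption III.1 (Public data).** We have $3\le K,d\le B$ and $m,N\le B$. All public and private inputs have norm at most $B$. The matrix with rows $x_1,\dots,x_d$ has least singular value at least $1/B$, and $|\langle x_1,x_2\rangle|,|\langle x_1,x_3\rangle|\ge1/B$.

Write $z_{ij}=\langle w_j,x_i\rangle$ and $\bar z_{ij}=|z_{ij}|$. The *box* $\mathcal K_B$ consists of the parameters with $q\le B$, $\|a_j\|\le B$, and $\bar z_{ij}\le\log B$ for all $i\le d$ and all $j$. For each width it is convex and compact. The *margin* of $\theta$ is the smallest of the numbers

$$\|a_j\|,\qquad \max_{i\le3}|\bar z_{ij}-\bar z_{ij'}|\quad(j\ne j'),\qquad \max_{i\in\{2,3\}}|\bar z_{1j}-\bar z_{ij}|.$$

Let $\mathcal C_B$ be the part of $\mathcal K_B$ with margin at least $1/B$.

**Assumption III.2 (Regular clients).** Every client starts in $\mathcal C_B$.

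Almost every parameter, and almost every choice of $d$ public inputs, satisfies these conditions for some $B$. Both assumptions remain true when $B$ increases. We assume no relation between $\mathcal P$ and the $\mathcal D_n$.

### B. Federated KD

Clients follow Algorithm 1 of [1] at temperature one, using all of $\mathcal P$ as the public batch. A round has $\tau$ local steps and $\tau$ transfer iterations, where $1\le\tau\le B$. The learning rate is $\eta$.

Let $J(x)$ be the Jacobian of $f(x,\cdot)$, let $p(x)$ be the softmax prediction, and let $p^0(x)$ be the prediction at the start of the current stage. A local step subtracts $\eta$ times the average of

$$J(x)^\top\big[(p(x)-e_y)+(p(x)-p^0(x))\big]$$

over an independent uniform mini-batch of $\hat{\mathcal D}_n$, where $e_y$ is the one-hot label. In a transfer iteration, the client uploads its logits on $\mathcal P$ and performs

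$$\theta\leftarrow\theta-\frac\eta m\sum_{i=1}^mJ(x_i)^\top\big[(p(x_i)-\bar p(x_i))+(p(x_i)-p^0(x_i))+g_i\big]. \tag{2}$$

Here $\bar p$ is the softmax of the other clients' average logits. The three terms are the KD gradient, the LF gradient, and the server's message. In [1], $g_i$ is a discriminator gradient. We allow any $g_i\in H$.

Every transmitted vector may be rounded within $H$, with error at most $\eta$. The server knows $\mathcal P,\sigma,\eta,\tau$, and $B$. It does not know the widths, weights, or private data.

## IV. Proposed Algorithm: FedSpin

### A. FedSpin Framework

For $u\in H$, define the vector field $X_{i,u}=J(x_i)^\top u$. It acts on each neuron $(a,w)$ by

$$X_{i,u}=\big(\sigma_iu,\ \langle a,u\rangle\sigma_i'x_i\big), \tag{3}$$

where $\sigma_i,\sigma_i',\sigma_i''$ denote $\sigma,\sigma',\sigma''$ at $\langle w,x_i\rangle$.

The server knows the KD and LF terms of (2) up to rounding, and cancels them. To apply the *control* $(i,u)$, with $\|u\|\le1$, it also adds $-mu/\eta$ to $g_i$. Between consecutive uploads, the parameter changes by

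$$\theta^+=\theta+X_{i,u}(\theta)+e, \tag{4}$$

where $e$ collects the rounding and any intervening local steps. We count transfer iterations and treat all clients in parallel.

### B. Rotating the Neurons

Let $[X,X']=DX'\,X-DX\,X'$ and $G_{il}=\langle x_i,x_l\rangle$. Differentiating (3) gives the two components of $[X_{i,u},X_{l,v}]$:

$$
\begin{aligned}
\dot a&=G_{il}\sigma_i'\sigma_l'\big(\langle a,u\rangle v-\langle a,v\rangle u\big),\\
\dot w&=\langle u,v\rangle(\sigma_i\sigma_l'x_l-\sigma_l\sigma_i'x_i)+G_{il}\langle a,u\rangle\langle a,v\rangle(\sigma_i'\sigma_l''x_l-\sigma_l'\sigma_i''x_i).
\end{aligned}\tag{5}
$$

Since $K\ge3$, we can choose orthonormal $u,v\in H$. The map $\Omega a=\langle a,u\rangle v-\langle a,v\rangle u$ generates rotations in their plane. For $l=i$, (5) becomes

$$[X_{i,u},X_{i,v}]=\big(\|x_i\|^2(\sigma_i')^2\,\Omega a,\ 0\big). \tag{6}$$

Define the *frequency* of a neuron as $\gamma(w)=((\sigma_1')^2,(\sigma_2')^2,(\sigma_3')^2)\in[0,1]^3$, and write $\gamma_j=\gamma(w_j)$. For $t\in\mathbb R^3$, let

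$$\Pi_t(\theta)=\big(e^{\langle t,\gamma_j\rangle\Omega}a_j,\ w_j\big)_{j\le q}.$$

**Lemma IV.1 (Rotation).** Under Assumption III.1, let $R\ge B$, $\|t\|_\infty\le R$, $\nu\in(0,1)$, and $\eta\le1/\operatorname{poly}(R/\nu)$. For each plane, one list of $\operatorname{poly}(R/\nu)$ controls takes every $\theta$ with width at most $B$ and norm at most $R$ to within $\nu$ of $\Pi_t(\theta)$.

### C. Moving One Neuron

The server can rotate, take a small step, and rotate back. It chooses the direction of the step to follow the rotation of neuron $j$. Over many values of $t$, the effects on neuron $j$ add up and the effects on the others nearly cancel.

**Lemma IV.2 (Single move).** Under Assumption III.1, let $\hat\theta\in\mathcal C_B$, $0<h\le1/\operatorname{poly}(B)$, $\|\theta^\dagger-\hat\theta\|\le h$, and $\eta\le1/\operatorname{poly}(B/h)$. A list of $\operatorname{poly}(B/h)$ controls, computed from $\hat\theta$ and $\theta^\dagger$, takes every $\theta$ with $\|\theta-\hat\theta\|\le h^2$ to within $h/4$ of $\theta^\dagger$.

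### D. FedSpin Algorithm

Algorithm 1 combines these operations. Its parameters and all proofs appear in the supplementary material.

> **Algorithm 1: FedSpin**
>
> **READ.** For each $t$ in a grid and each of $K-2$ planes, apply $\Pi_t$, record the public logits, and apply $\Pi_{-t}$. Recover one neuron from each peak of the weighted Fourier transform.
>
> **WRITE.** Plan a segment of positive margin that ends near the target. Follow it by alternating READ with single moves.
>
> **TRAIN.** WRITE a common model into all clients, up to a small perturbation. Let local training act, then READ the displacements. Use their average for a projected gradient step, and repeat.

## V. Theoretical Analysis

### A. Communication Overhead

As in FedAL, each iteration exchanges $O(mK)$ numbers per client. Each number needs $O(\log(1/\eta))$ bits in the following results.

**Theorem V.1 (Reading and writing).** Under Assumptions III.1 and III.2, let $\epsilon\in(0,1)$ and $\eta\le1/\operatorname{poly}(B/\epsilon)$. For all private data and mini-batches, each of the following takes $\operatorname{poly}(B/\epsilon)$ iterations.

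(a) READ returns the client's exact width and an estimate within $\epsilon$ of its initial parameter $\theta$. It leaves the client within $\epsilon$ of $\theta$.

(b) For any target $\theta^*\in\mathcal K_B$ of that width, WRITE brings the client within $\epsilon$ of $\theta^*$.

**Remark:** The messages can have size of order $m/\eta$, which lets the server outpace local training. Within one long transfer stage without rounding, $e=0$ in (4), and no condition on $\eta$ is needed. Each control can then be split into $\lceil m/\eta\rceil$ equal parts, which stays within the error allowed in Lemma A.2. This gives $\|g_i\|\le1+2\sqrt2$ and multiplies the iteration count by $\lceil m/\eta\rceil$.

### B. Knowledge Transfer Bound

**Theorem V.2 (Transfer without discrepancy).** Under the conditions of Theorem V.1, let $f_n$ be the initial model of client $n$, and suppose $q_{n'}\ge q_n$. After $\operatorname{poly}(B/\epsilon)$ iterations, client $n'$ holds a model with

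$$\mathscr E_{\mathcal D}(f_{n'})\le\mathscr E_{\mathcal D}(f_n)+\epsilon$$

simultaneously for every labeled distribution $\mathcal D$ on $\{\|x\|\le B\}$.

**Theorem V.3 (Lower bound).** Suppose $\mathcal P$ does not span $\mathbb R^d$, as happens whenever $m<d$. For every $\epsilon>0$, there are two instances, differing only at client $n$, in which its initial model has $\mathscr E_{\mathcal D_n}(f_n)\le\epsilon$. For every server, learning rate, number of iterations, and client $n'\ne n$, at least one of them has

$$\mathbb E\,\mathscr E_{\mathcal D_n}(f_{n'})\ge\log2.$$

The teacher's parameter in the first instance can be chosen freely in a nonempty open set.

**Remark:** A single upload contains $(K-1)m$ numbers. By invariance of domain, it cannot determine the parameters on an open set unless $m\ge q(d+K-1)/(K-1)$. Interaction lowers the requirement to $d$. This uses the trainable hidden layer. If that layer is frozen, updates (2) reveal only the projection of the outgoing weights onto $m$ feature vectors in $\mathbb R^q$.

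### C. Convergence and Generalization

Let $q=\min_nq_n$, and let $\mathcal K$ be the width-$q$ part of $\mathcal K_B$. Write $L_n$ for the empirical cross-entropy of client $n$ and $L=\frac1N\sum_nL_n$ for the pooled loss.

**Lemma V.4 (Gradient access).** Under Assumptions III.1 and III.2, let $\epsilon,\delta\in(0,1)$, $Q\ge1$, and $\eta\le1/\operatorname{poly}(BQ/(\epsilon\delta))$. With probability at least $1-\delta$, the server answers $Q$ adaptive queries $\vartheta\in\mathcal K$ with every $\nabla L_n(\vartheta)$ to accuracy $\epsilon$. This takes $Q\operatorname{poly}(B/\epsilon)/\eta$ iterations and leaves all clients in $\mathcal C_{\operatorname{poly}(B/\epsilon)}$.

Let $\Lambda=\operatorname{poly}(B)$ be a smoothness constant of $L$ on $\mathcal K$, and let $\bar\ell$ bound the per-example loss there. Put $\mathcal D=\frac1N\sum_n\mathcal D_n$.

**Theorem V.5 (Pooled training).** Under Assumptions III.1 and III.2, suppose the private examples are drawn independently. Let $\epsilon,\delta\in(0,1)$ and $\eta\le1/\operatorname{poly}(B/(\epsilon\delta))$. With probability at least $1-\delta$, TRAIN stops within $\operatorname{poly}(B/\epsilon)/\eta$ iterations. All clients are then within $\epsilon$ of one $\vartheta\in\mathcal K$, padded with zero neurons, such that

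$$\Lambda\big\|\vartheta-\operatorname{proj}_{\mathcal K}\big(\vartheta-\nabla L(\vartheta)/\Lambda\big)\big\|\le\epsilon. \tag{7}$$

On the same event, for an absolute constant $C$, their models satisfy

$$\max_n\mathscr E_{\mathcal D}(f_n)\le\frac1N\sum_n\mathscr E_{\hat{\mathcal D}_n}(f_n)+\bar\ell\sqrt{\frac{Cq(d+K)\log(B/\epsilon)+\log(2/\delta)}{2N\phi}}+\epsilon. \tag{8}$$

We make three observations.

- **Public data:** Bound (8) has no consensus, discrepancy, or joint-risk term.
- **Collaboration:** Its statistical error decreases with $N\phi$, and (7) concerns the pooled loss itself.
- **Privacy:** For these clients, a dishonest server obtains the width, the weights, and gradients of the private loss, although only public logits are uploaded.

## VI. Conclusion

For regular two-layer softplus or tanh clients with a small learning rate, FedAL's client protocol can emulate parameter sharing with polynomial overhead. It needs $d$ public inputs in general position, and no smaller public dataset suffices. Our proofs do not cover binary classification, ReLU or deeper networks, or adaptive optimizers such as Adam. We also leave open whether bounded messages suffice when local training is interleaved.

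## References

[1] P. Han, X. Shi, and J. Huang, "FedAL: Black-box federated knowledge distillation enabled by adversarial learning," arXiv:2311.16584.

[2] D. Li and J. Wang, "FedMD: Heterogenous federated learning via model distillation," NeurIPS Workshop, 2019.

[3] T. Lin, L. Kong, S. U. Stich, and M. Jaggi, "Ensemble distillation for robust model fusion in federated learning," NeurIPS, 2020.

[4] A. Afonin and S. P. Karimireddy, "Towards model agnostic federated learning using knowledge distillation," ICLR, 2022.

[5] S. Park, K. Hong, and G. Hwang, "A kernel perspective on distillation-based collaborative learning," arXiv:2410.17592.

[6] P. Dubey and X. Huo, "Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets," arXiv:2605.29642.

[7] D. Fenoglio, G. Dominici, M. Gjoreski, and M. Langheinrich, "Distributed subliminal learning: Replacing model updates with random-carrier outputs," arXiv:2610.05378.

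[8] S. Chen, A. Klivans, and R. Meka, "Efficiently learning one hidden layer ReLU networks from queries," NeurIPS, 2021.

[9] D. Pasquini, G. Ateniese, and M. Bernaschi, "Unleashing the tiger: Inference attacks on split learning," ACM CCS, 2021.

[10] S. Wan et al., "Quantifying and defending against the privacy risk in logit-based federated learning," arXiv:2606.08252.

[11] W. Liu et al., "Iterative teaching by label synthesis," NeurIPS, 2021.

[12] V. Andersson et al., "Controlled descent training," arXiv:2303.09216.

[13] S. Marcotte, R. Gribonval, and G. Peyré, "Abide by the law and follow the flow: Conservation laws for gradient flows," NeurIPS, 2023.

[14] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," arXiv:2008.12702.

[15] C. Cuchiero, M. Larsson, and J. Teichmann, "Deep neural networks, generic universal interpolation, and controlled ODEs," arXiv:1908.07838.

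[16] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Automatic Control*, 2009.

[17] B. Pryor and N. Khaneja, "Fourier decompositions and pulse sequence design algorithms for nuclear magnetic resonance in inhomogeneous fields," *J. Chem. Phys.*, 2006.

[18] R. R. Ernst and W. A. Anderson, "Application of Fourier transform spectroscopy to magnetic resonance," *Rev. Sci. Instrum.*, 1966.

## VII. Supplementary Material

### A. Preliminaries

Write $O_R(y)$ for a quantity of norm at most $\operatorname{poly}(R)\,y$. Both activations satisfy $|\sigma(z)|\le1+|z|$ and have bounded derivatives of orders one to four. Hence, on a ball of radius $\operatorname{poly}(R)$ with $R\ge B$, the following maps and their first three derivatives are $O_R(1)$: the logits, the per-example losses, the fields $X_{i,u}$ with $\|u\|\le1$, and the maps $\Pi_t$ with $\|t\|_\infty\le\operatorname{poly}(R)$.

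A local step moves $\theta$ by $O_R(\eta)$, and rounding contributes $O_R(\eta^2)$ to (2). Thus $e=O_R(\eta)$ in (4) when $\eta\le1/\operatorname{poly}(R)$. A client waiting for another client's READ or WRITE receives zero controls. The lengths of these procedures are bounded independently of $\eta$, so the waiting drift is below any prescribed inverse polynomial once $\eta$ is small enough.

Define $\kappa=\sigma\sigma''/(\sigma')^2$.

**Lemma A.1 (Conditioning).** There is $\Gamma=\operatorname{poly}(B)$ such that, on $\mathcal C_B$, each of

$$\sigma'(z_{ij})\ \ (i\le d),\qquad \max_{i\le3}|\sigma(z_{ij})|,\qquad \|\gamma_j-\gamma_{j'}\|\ \ (j\ne j'),\qquad \max_{l\in\{2,3\}}|\kappa(z_{lj})-\kappa(z_{1j})|$$

is at least $1/\Gamma$. Every point within $1/\Gamma$ of $\mathcal C_B$ lies in $\mathcal C_{2B}$.

*Proof.* Let $|z|\le\log B$. For softplus, $\sigma,\sigma',\sigma''\ge1/(4B)$. Also $\kappa(z)=\int_0^1(1+se^z)^{-1}ds$, so $\kappa'\le-\sigma''/2$. Thus $(\sigma')^2$ and $\kappa$ are monotone, with slopes of magnitude at least $1/\operatorname{poly}(B)$.

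For tanh, $\sigma'=(1+\sinh^2z)^{-1}\ge B^{-2}$ and $\kappa=-2\sinh^2z$. Moreover, $|\sinh^2z-\sinh^2z'|\ge(|z|-|z'|)^2$.

The four bounds now follow from the margin, which also forces $\max_{i\le3}\bar z_{ij}\ge1/B$. The last claim holds because the preactivations and the margin are $2B$-Lipschitz in $\theta$. ∎

Call a field *basic* if it is some $X_{i,u}$ with $\|u\|\le1$, a bracket of two such fields, or a difference of two such brackets. Multiplication by a scalar in $[-1,1]$ preserves this class.

**Lemma A.2 (Small steps).** Let $Y$ be basic, $0<s\le1/\operatorname{poly}(R)$, and $\eta\le s^2$. One list of $O(s^{-1/2})$ controls, each of norm at most $s$, takes every $\theta$ with $\|\theta\|\le R$ to $\theta+sY(\theta)+O_R(s^{3/2})$.

*Proof.* For $Y=X_{i,u}$, use the control $(i,su)$.

For $Y=[X,X']$, follow $X,X',-X,-X'$ in this order, each for time $\sqrt s$. By Taylor's theorem, the exact flows end at $\theta+s[X,X'](\theta)+O_R(s^{3/2})$. Replace each flow by $\lceil s^{-1/2}\rceil$ equal steps of (4). Each step has error $O_R(s^2+\eta)$. Errors grow by a factor of at most $\exp(\sqrt s\operatorname{poly}(R))=O(1)$, so they total $O_R(s^{3/2})$.

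For a difference of brackets, concatenate two such lists. ∎

**Lemma A.3 (Filter).** Let $r\in(0,1/2)$ and $\lambda=\lceil12/r^5\rceil$. Let the three coordinates of $t$ be independent sums of $2\lambda$ random signs, and let $\pi_t$ be the probability of $t$. Then $\chi(y):=\sum_t\pi_te^{\mathrm i\langle t,y\rangle}$ lies in $[0,1]$, satisfies $\chi(y)\ge1-\lambda\|y\|^2$, and has $\nabla\chi(0)=0$. For $y\in[-1,1]^3$ with $\|y\|\ge r$, both $\chi(y)$ and $\|\nabla\chi(y)\|$ are at most $r$.

*Proof.* We have $\chi(y)=\prod_i\cos^{2\lambda}y_i=\prod_i(1-\sin^2y_i)^\lambda$, which gives the first claims. On the cube, $\chi(y)\le e^{-\lambda\|y\|^2}$ and $\|\nabla\chi\|\le2\sqrt3\,\lambda\tan(1)\,\chi\le6\lambda\chi$. Finally, $6\lambda e^{-\lambda r^2}\le12/(\lambda r^4)\le r$. ∎

The distribution $\pi$ is symmetric. It has $(2\lambda+1)^3$ support points, all with $\|t\|_\infty\le2\lambda$.

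**Lemma A.4 (Paths).** Let $\theta\in\mathcal C_B$ and $\theta^*\in\mathcal K_B$ have the same width, and let $\epsilon\in(0,1)$. There is $\theta^\dagger$ within $\epsilon$ of $\theta^*$ such that the segment $[\theta,\theta^\dagger]$ lies in $\mathcal C_{\operatorname{poly}(B/\epsilon)}$.

*Proof.* Use as coordinates the $z_{ij}$ with $i\le d$ and the entries of the $a_j$ in an orthonormal basis of $H$. Consider the linear maps $A$ whose values are

$$a_j,\qquad (z_{ij}\pm z_{ij'})_{i\le3},\qquad (z_{1j}\pm z_{2j},\ z_{1j}\pm z_{3j}),$$

over all $j\ne j'$ and all signs. There are at most $13B^2$ of them. Since $\big||z|-|z'|\big|=\min_\pm|z\pm z'|$, the margin lies between $\min_A\|A\theta\|/\sqrt3$ and $\min_A\|A\theta\|$.

Each $A$ has between $2$ and $B$ rows, so we can choose a unit vector $n_A\perp A\theta$. Each row has coefficient $\pm1$ on a coordinate absent from the other rows. The form $\langle n_A,A\,\cdot\rangle$ therefore has a coefficient of magnitude at least $B^{-1/2}$.

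Obtain $\theta^\dagger$ by adding independent uniform noise from $[-\nu,\nu]$ to the coordinates of $\theta^*$. Taking $\nu=\epsilon/\operatorname{poly}(B)$ ensures $\|\theta^\dagger-\theta^*\|\le\epsilon$. For each $A$, the probability that $|\langle n_A,A\theta^\dagger\rangle|\le\rho$ is at most $\rho\sqrt B/\nu$. With $\rho=\nu/(26B^3)$, none of these events occurs with probability at least $1/2$. In that case, for $s\in[0,1]$,

$$\|A((1-s)\theta+s\theta^\dagger)\|\ge\max\{s\rho,\ 1/B-s\operatorname{poly}(B)\}\ge\rho/\operatorname{poly}(B).$$

By convexity, the segment also lies in $\mathcal K_{3B}$. ∎

### B. Proof of Lemma IV.1

Let $M$ be a large integer and put $s=RB^2/M$. For $i=1,2,3$, apply Lemma A.2 $M$ times to the field

$$\frac{t_i}{RB^2\|x_i\|^2}[X_{i,u},X_{i,v}].$$

This field is basic because $\|x_i\|\ge1/B$. By (6), each application performs the rotation with $i$th time coordinate $t_i/M$, up to an error $O_R(M^{-3/2})$.

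The exact rotations preserve $\|\theta\|$ and satisfy $\Pi_t\Pi_{t'}=\Pi_{t+t'}$. Any composition of consecutive exact steps is thus one rotation with $\|t'\|_\infty\le R$, which is $\operatorname{poly}(R)$-Lipschitz on the ball of radius $R+1$. Telescoping bounds the accumulated error at every stage by $3M\cdot O_R(M^{-3/2})=O_R(M^{-1/2})$. By induction, the iterates stay in that ball. Take $M=\operatorname{poly}(R/\nu)$. ∎

### C. Proof of Lemma IV.2

For a field $Y$, let $Y^{(j)}$ agree with $Y$ on neuron $j$ and vanish on the others. Put $\xi=(\theta^\dagger-\hat\theta)/h$, so that $\|\xi\|\le1$.

*Step 1: Spanning one neuron.* For orthonormal $u,v$ and $l\in\{2,3\}$, (5) gives the basic field

$$W_{l,u,v}:=[X_{1,u},X_{l,u}]-[X_{1,v},X_{l,v}]=\Big(0,\ G_{1l}\big(\langle a,u\rangle^2-\langle a,v\rangle^2\big)(\sigma_1'\sigma_l''x_l-\sigma_l'\sigma_1''x_1)\Big).$$

Fix a neuron $(a,w)$ of $\hat\theta$, and take $u=a/\|a\|$. For every unit $v\perp u$, we have $X_{i,v}=(\sigma_iv,0)$ at this neuron. Direct substitution also gives

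$$\frac{\sigma_l''}{(\sigma_l')^2}X_{l,u}-\frac{\sigma_1''}{(\sigma_1')^2}X_{1,u}-\frac{W_{l,u,v}}{G_{1l}\|a\|\sigma_1'\sigma_l'}=\big((\kappa_l-\kappa_1)u,\ 0\big),$$

where $\kappa_i=\kappa(\langle w,x_i\rangle)$. By Lemma A.1, these vectors span $H\times\{0\}$ with coefficients $O_B(1)$. Subtracting $(\sigma_iu,0)$ from $X_{i,u}$ leaves $(0,\|a\|\sigma_i'x_i)$. For $i\le d$, these span $\{0\}\times\mathbb R^d$ with coefficients $O_B(1)$.

Consequently, $\xi$ is a combination of $\operatorname{poly}(B)$ vectors $Y^{(j)}(\hat\theta)$ with coefficients $O_B(1)$. Each $Y$ has the form $X_{i,u}$ or $W_{l,u,v}$ for some orthonormal pair $u,v$.

*Step 2: Selecting the neuron.* Fix such a $Y$, and rotate in the plane of its pair $u,v$. Let $Y_\alpha$ be the field obtained by replacing $u,v$ with $e^{\alpha\Omega}u,e^{\alpha\Omega}v$. Set $k=1$ for a field $X$ and $k=2$ for a field $W$. The formulas for these fields give

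$$Y_\alpha=\cos(k\alpha)\,Y+\sin(k\alpha)\,\tilde Y,\qquad \tilde Y:=Y_{\pi/(2k)}.$$

They also give $Y_\alpha\circ T_\omega=T_\omega\circ Y_{\alpha-\omega}$ for the linear map $T_\omega(a,w)=(e^{\omega\Omega}a,w)$.

Define $(\Pi_t^*Y)(\theta)=D\Pi_t(\theta)^{-1}Y(\Pi_t\theta)$. At a neuron with $\omega=\langle t,\gamma(w)\rangle$,

$$D\Pi_t(\dot a,\dot w)=T_\omega\big(\dot a+\langle t,D\gamma\,\dot w\rangle\Omega a,\ \dot w\big).$$

Therefore

$$\Pi_t^*Y_\alpha=Y_{\alpha-\omega}-\langle t,D\gamma\,Y_{\alpha-\omega}\rangle(\Omega a,0),$$

where $D\gamma$ acts on the $w$-component.

Replace $t$ by $t/k$, take $\alpha=\langle t,\gamma_j\rangle/k$, and put $y=\gamma_j-\gamma(w)$. Then $k(\alpha-\omega)=\langle t,y\rangle$. Averaging with the filter of Lemma A.3 cancels the terms that are odd in $t$, and leaves

$$\sum_t\pi_t\,\Pi_{t/k}^*Y_{\langle t,\gamma_j\rangle/k}=\chi(y)\,Y+\frac1k\langle\nabla\chi(y),D\gamma\,\tilde Y\rangle(\Omega a,0). \tag{9}$$

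At neuron $j$, the right side equals $Y$. If $r\le1/\Gamma$, it is $O_B(r)$ at every other neuron. Choose $r=1/\operatorname{poly}(B)$ small enough. Together with Step 1, this gives

$$\Big\|\xi-\sum_{c=1}^M\beta_c\,(\Pi_{(c)}^*Y_{(c)})(\hat\theta)\Big\|\le\frac18. \tag{10}$$

Here each $Y_{(c)}$ is basic and each $\Pi_{(c)}$ is a rotation. The number $M$, the rotation times, and $\bar\beta:=\max\{1,\max_c|\beta_c|\}$ are at most $\operatorname{poly}(B)$.

*Step 3: Execution.* For each $c$, perform three operations:

1. Apply $\Pi_{(c)}$ to accuracy $h^2$, using Lemma IV.1.
2. Apply Lemma A.2 to $(\beta_c/\bar\beta)Y_{(c)}$ with $s=h\bar\beta$.
3. Apply $\Pi_{(c)}^{-1}$ to accuracy $h^2$.

By Taylor's theorem, these change the current parameter $\theta$ by

$$h\beta_c(\Pi_{(c)}^*Y_{(c)})(\theta)+O_B(h^{3/2}).$$

Between such triples, $\theta=\hat\theta+O_B(h)$. Evaluating the fields at $\hat\theta$ instead costs $O_B(h^2)$ in total. By (10), the final distance to $\theta^\dagger$ is at most $h/8+\operatorname{poly}(B)h^{3/2}\le h/4$. ∎

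### D. Proof of Theorem V.1

**(a)** *Recording.* Fix an orthonormal basis $b_1,\dots,b_{K-1}$ of $H$, and take the filter with a resolution $r$ chosen below. For each plane $(b_1,b_k)$ with $k\ge2$ and each $t$ in the support of $\pi$, apply $\Pi_t$, record the logits, and apply $\Pi_{-t}$.

Stack the numbers $\langle f(x_i),b_1\rangle+\mathrm i\langle f(x_i),b_k\rangle$ over $i\le d$ and $k\ge2$. With exact rotations, this vector would be

$$F(t)=\sum_jc_je^{\mathrm i\langle t,\gamma_j\rangle},\qquad c_j=\Big((\langle a_j,b_1\rangle+\mathrm i\langle a_j,b_k\rangle)\,\sigma(z_{ij})\Big)_{i,k}.$$

After enlarging $\Gamma=\operatorname{poly}(B)$, Lemma A.1 gives $1/\Gamma\le\|c_j\|\le\Gamma$.

Perform every rotation to accuracy $\nu$. Each forward and backward pair displaces the parameter by at most $\nu\operatorname{poly}(B/r)$, and there are $\operatorname{poly}(B/r)$ pairs. Thus $\nu=1/\operatorname{poly}(B/r)$ ensures that the client ends within $r$ of $\theta$ and that every record $\hat F(t)$ is within $r$ of $F(t)$.

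*Finding the peaks.* For $y\in[0,1]^3$, define

$$S(y)=\sum_t\pi_te^{-\mathrm i\langle t,y\rangle}\hat F(t).$$

This is within $r$ of $\sum_jc_j\chi(\gamma_j-y)$. Put $\rho=(B\Gamma+1)r$, and take $r$ small enough that $\rho<1/(8\Gamma)$. The frequencies are then more than $4r$ apart. Let $U_j$ be the ball of radius $r$ about $\gamma_j$. Lemma A.3 gives

$$\|S(y)\|\le\rho\quad\text{outside }\bigcup_jU_j,\qquad \|S(y)-c_j\chi(\gamma_j-y)\|\le\rho\quad\text{on }U_j.$$

Take a grid of polynomial size with a point within $\sqrt{r/\lambda}<r$ of every point of $[0,1]^3$. Repeatedly select the remaining grid point that maximizes $\|S\|$, and delete all grid points within $2r$ of it. Stop when no remaining value is at least $1/(2\Gamma)$.

Each selection lies in some $U_j$, deletes all grid points of $U_j$, and deletes none from the other balls. Each $U_j$ contains a grid point with $\chi\ge1-r$, whose value exceeds the threshold. Hence there is exactly one selection $y_j$ per neuron, and this determines the width.

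By maximality, $\|c_j\|(1-\chi(\gamma_j-y_j))\le\Gamma r+2\rho$. Therefore

$$\|y_j-\gamma_j\|\le r,\qquad \|S(y_j)-c_j\|\le\Gamma r+3\rho.$$

*Recovering the weights.* The server now knows $\gamma_j$ and all products $a_j\sigma(z_{ij})$, $i\le d$, up to $O_B(r)$. For softplus, $\sigma=-\log(1-\sigma')$. For tanh, $|\sigma|=\sqrt{1-\sigma'}$. After clipping estimates to their admissible ranges, it obtains $|\sigma(z_{ij})|$ for $i\le3$ up to $O_B(\sqrt r)$.

Choose the index $i\le3$ with the largest estimate. For small enough $r$, its true value is at least $1/(2\Gamma)$. We may take $\sigma(z_{ij})>0$, which is automatic for softplus and is a relabeling for tanh. Division gives $a_j$. Since $\|a_j\|\ge1/B$, the products then give $\sigma(z_{lj})$ for every $l\le d$. Inverting $\sigma$ and solving $\langle w_j,x_l\rangle=z_{lj}$ gives $w_j$.

By Lemma A.1 and Assumption III.1, each operation loses only a factor $\operatorname{poly}(B)$. The total error is $O_B(\sqrt r)$. Take $r=\epsilon^2/\operatorname{poly}(B)$.

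**(b)** Let $B'=\operatorname{poly}(B/\epsilon)$ be the bound of Lemma A.4 for $2B$ and $\epsilon/2$. Fix $h=1/\operatorname{poly}(B')\le\min\{\epsilon,1/4\}$, small enough for Lemmas A.1 and IV.2 with $2B'$.

Read the client to accuracy $h^2/2$. The estimate lies in $\mathcal C_{2B}$. Lemma A.4 gives a segment in $\mathcal C_{B'}$ from this estimate to a point within $\epsilon/2$ of $\theta^*$. Place $\operatorname{poly}(B)/h$ waypoints on it, with gaps at most $h/2$.

We maintain that the client is within $h/4$ of the current waypoint. This holds initially. At each waypoint, read again to accuracy $h^2/2$, using $2B'$ in place of $B$. Relabel the estimate to match the waypoint. The matching is unique, because distinct relabelings are at least $1/\operatorname{poly}(B')$ apart.

The estimate lies in $\mathcal C_{2B'}$, within $h^2$ of the client's present parameter, and within $h$ of the next waypoint. Lemma IV.2 restores the invariant there. The final error is at most $\epsilon/2+h/4\le\epsilon$. ∎

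### E. Proof of Theorem V.2

Read both clients to accuracy $\nu=\epsilon/\operatorname{poly}(B)$. Client $n'$ remains in $\mathcal C_{2B}$. Pad the estimate of client $n$ with zero neurons to width $q_{n'}$. This target lies in $\mathcal K_{2B}$, so it can be written into client $n'$ to accuracy $\nu$.

For every label and every $\|x\|\le B$, the loss is $\operatorname{poly}(B)$-Lipschitz in the parameter near the box. The two losses therefore differ by at most $\epsilon$ at every such example. ∎

### F. Proof of Theorem V.3

Choose a unit vector $v$ orthogonal to $\mathcal P$, and let $O=I-2vv^\top$. In the first instance, $\mathcal D_n$ is uniform on $(v,1)$ and $(-v,2)$. The network

$$f(x)=A(e_1-e_2)\big[\sigma(\langle v,x\rangle)-\sigma(-\langle v,x\rangle)\big]$$

has risk below $\epsilon$ for large $A$. The same holds on a neighborhood of its parameter. Take any $\theta$ in that neighborhood.

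In the second instance, apply $O$ to every $w_j$ and every private input of client $n$. Its risk is unchanged, but the labels of $v$ and $-v$ are exchanged.

Couple all randomness in the two instances. The map $w_j\mapsto Ow_j$ is an isometry of parameter space, $\langle Ow_j,Ox\rangle=\langle w_j,x\rangle$, and $O$ fixes every public input. By induction over local steps and transfer iterations, the two parameters of client $n$ remain reflections of each other and all messages coincide. Thus $f_{n'}$ is the same in both instances.

For any prediction $p$, we have $p_1p_2\le1/4$, so $-\frac12(\log p_1+\log p_2)\ge\log2$. Applying this at $v$ and $-v$ shows that the two expected risks average at least $\log2$. ∎

### G. Proof of Lemma V.4

An initial READ gives all widths. Pad a query $\vartheta$ with zero neurons to width $q_n$. At the padded point, the gradient of $L_n$ in the first $q$ neurons is $\nabla L_n(\vartheta)$.

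Apply Lemma A.4 from the client's initial estimate. It gives a point $\theta^*\in\mathcal C_{B_1}$ within $\epsilon/\operatorname{poly}(B)$ of the padded query, where $B_1=\operatorname{poly}(B/\epsilon)$ is the same for all queries. We choose this distance so that the gradient changes by at most $\epsilon/2$.

We maintain that each client lies in $\mathcal C_{2B_1}$ before every query. Fix a sufficiently small $h=1/\operatorname{poly}(B_1/\epsilon)$, and write $\theta^*$ to accuracy $h^2$. Then apply zero controls for $M=\tau\lceil h/(\eta\tau)\rceil$ iterations. These include exactly $M$ local steps, and $h\le\eta M\le2h$.

Throughout this period, the parameter is $\theta^*+O_B(h)$. Each transfer iteration contributes $O_B(\eta^2)$. So does the LF part of each local step, because its anchor is at most $\tau$ steps old. Evaluating the remaining mini-batch gradients at $\theta^*$ costs $O_B(h^2)$ in total. The final parameter is therefore

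$$\theta^*-\eta M\,\nabla L_n(\theta^*)+Z+O_B(h^2).$$

Conditionally on the past, $Z$ is a sum of $M$ independent centered vectors of size $O_B(\eta)$. Hence $\mathbb E\|Z\|^2=O_B(\eta h)$, and $\|Z\|\le h^2$ except with probability $O_B(\eta/h^3)$.

Read the client to accuracy $h^2$ and match its neurons with those of $\theta^*$. Subtracting $\theta^*$ and dividing by $-\eta M$ gives $\nabla L_n(\theta^*)$ with error at most $\operatorname{poly}(B)h\le\epsilon/2$. The client ends at $\theta^*+O_B(h)\in\mathcal C_{2B_1}$, which restores the invariant. A union bound over the $NQ$ estimates completes the proof. ∎

### H. Proof of Theorem V.5

Run projected gradient descent on $\mathcal K$ with step $1/\Lambda$. Obtain each gradient estimate $\tilde g$ from Lemma V.4, with accuracy $\epsilon/8$ and total failure probability $\delta/2$. Put

$$\Delta=\operatorname{proj}_{\mathcal K}(\vartheta-\tilde g/\Lambda)-\vartheta.$$

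The projection inequality gives $\langle\tilde g,\Delta\rangle\le-\Lambda\|\Delta\|^2$. By smoothness,

$$L(\vartheta+\Delta)\le L(\vartheta)-\frac\Lambda2\|\Delta\|^2+\frac\epsilon8\|\Delta\|.$$

Stop when $\Lambda\|\Delta\|\le\epsilon/2$. Every earlier step lowers $L$ by at least $\epsilon^2/(16\Lambda)$. Since $0\le L\le\operatorname{poly}(B)$, at most $Q=\operatorname{poly}(B/\epsilon)$ queries are needed. Projection is nonexpansive, so the left side of (7) is at most $\epsilon/2+\epsilon/8$.

Write the padded $\vartheta$ into every client to accuracy $\epsilon/\operatorname{poly}(B)$. Each per-example loss is then within $\epsilon/4$ of that of $\vartheta$.

Finally, $\mathcal K$ has dimension $q(d+K-1)$ and diameter $\operatorname{poly}(B)$. It has a net of size $(B/\epsilon)^{Cq(d+K)}$ that approximates every per-example loss within $\epsilon/4$. At each net point, $L$ is an average of $N\phi$ independent variables in $[0,\bar\ell]$, and its mean is the risk on $\mathcal D$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, the risk exceeds $L$ at every net point by at most the square-root term in (8).

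Passing from the net to $\vartheta$ costs $\epsilon/2$. Passing from $\vartheta$ to the client models costs another $\epsilon/2$. This proves (8). ∎
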